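\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bx}{\bm{x}}  \newcommand{\by}{\bm{y}}  \newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}  \newcommand{\bp}{\bm{p}}  \newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}  \newcommand{\bw}{\bm{w}}  \newcommand{\bd}{\bm{d}}
\newcommand{\bn}{\bm{n}}  \newcommand{\br}{\bm{r}}
\newcommand{\bla}{\bm{\lambda}} \newcommand{\bxi}{\bm{\xi}}
\newcommand{\bmu}{\bm{\mu}}     \newcommand{\bpsi}{\bm{\psi}}
\newcommand{\brho}{\bm{\rho}}   \newcommand{\bchi}{\bm{\chi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}} \newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sA}{\mathcal{A}} \newcommand{\sF}{\mathcal{F}}
\newcommand{\KL}{\mathcal{KL}}
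\newcommand{\Proj}{\mathrm{Proj}}
\allowdisplaybreaks

\title{Global Stability and Sharp Tuning of Projected Primal-Dual Zeroth-Order Dynamics Without Strict Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we strengthen the stability theory of the projected primal-dual zeroth-order dynamics (P-PDZD), a model-free feedback method for constrained optimization due to Chen, Poveda and Li. Their stability theorem is semi-global, gives no rate, and tunes three parameters one after another. We show that, as stated, it also fails for a scalar linear program, whatever the gains. Without changing the algorithm, we then prove uniform \emph{global} practical asymptotic stability for \emph{every} smooth convex program with a Slater point and a compact hard-constraint set with nonempty interior. It suffices that the primal projection step is large and that one explicit combination of the three parameters is small. This tuning rule is also necessary. When both projection steps are large, the objective error and the constraint violation decay exponentially to an explicit residual, at a rate that depends neither on the problem nor on its dimension. The guarantees hold for the decentralized P-PDZD and under measurement errors, and global practical convergence persists under fast plant dynamics.
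\end{abstract}

\section{Introduction}

This paper concerns controllers that bring a plant to the solution of a constrained optimization problem when the objective and the constraints can only be measured. Some constraints, such as actuator limits, are \emph{hard} and must hold at every instant. Others are \emph{asymptotic} and must hold in the steady state. Chen, Poveda and Li \cite{CPL22} treat both kinds with the projected primal-dual zeroth-order dynamics (P-PDZD), which feeds extremum seeking (ES) estimates into the projected primal-dual gradient dynamics (P-PDGD). The method has constant parameters and decomposes over a network of agents. The main result \cite[Theorem 2]{CPL22} asserts semi-global practical asymptotic stability (SGPAS) for convex programs. The later article \cite{CPL25} develops the same family of methods and adds tracking results under stronger convexity assumptions.

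Two obstacles limit guarantees of this type. The first is \emph{sequential, semi-global tuning}. Each small parameter must lie below an unspecified threshold that depends on the previous parameters and on a bound for the initial state. Semi-global guarantees remain the usual ones in recent ES theory, including the general transfer theorem in \cite{MNK}, the multi-constraint scheme in \cite{WCS} and the nonsmooth scheme in \cite{Wil}. Uniform global results such as \cite{AP} concern unconstrained problems.

The second obstacle is the \emph{lack of curvature}. Without strict convexity, primal-dual flows can oscillate forever \cite{HL}. The usual remedy is to change the algorithm by regularization or auxiliary states \cite{YLM}. In ES, auxiliary states give SGPAS for unconstrained monotone games \cite{KG}. The oscillation also occurs in the P-PDGD, and it yields a counterexample to Theorems 1 and 2 as stated in \cite{CPL22}.

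We show that the unmodified P-PDZD overcomes both obstacles. The projection onto the hard constraints dissipates energy, and a large projection step makes this dissipation act arbitrarily close to the solution. The contributions are as follows.
\begin{itemize}
\item[1)] \emph{(Global Stability).} For every smooth convex program with a Slater point and a compact hard-constraint set, one tuning attains a given precision from all initial states, including arbitrarily large multipliers and filter states (Theorem \ref{thm:global}). With fixed gains, SGPAS upgrades to this global property whenever it holds (Theorem \ref{thm:fixed}).
\item[2)] \emph{(Sharp Tuning).} The nested thresholds are replaced by the single requirement that
\[
1/\alpha_x+\epsilon_g+\epsilon_a+\epsilon_\omega/(\epsilon_a\epsilon_g)
\]
be small. Here $\alpha_x$ is the primal step, $\epsilon_g$ is the filter time constant, and $\epsilon_a,\epsilon_\omega$ are the amplitude and time scale of the probing signal. The requirement is necessary already for scalar linear programs (Theorem \ref{thm:nec}).
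\item[3)] \emph{(Convergence Rate).} With both steps equal to $\alpha$, the optimality error decays to $O(1/\alpha)$ at a problem-independent exponential rate (Theorem \ref{thm:rate}). The order of the residual is sharp, and the rate is within a factor four of the best possible.
\item[4)] \emph{(Robustness and Multi-Agent Systems).} The guarantees include an explicit allowance for measurement errors and apply to the decentralized P-PDZD. We also treat fast plant dynamics, which \cite{CPL22} leaves for future work.
\end{itemize}

Several tools are borrowed. We use Fukushima's regularized gap function \cite{Fuk}, whose sum with a squared distance is a known Lyapunov function for globally projected dynamics \cite{Xia}. For an infinite step, the primal update becomes a best-response, or Frank--Wolfe, flow. The gap decays exponentially along such flows when all variables best-respond over compact sets \cite{HS,CKA,Hou}. Related discrete-time methods bound the dual variables \cite{HV} or augment the Lagrangian \cite{GPL}. The passage from finite-time closeness of trajectories to practical stability follows \cite{MA}. Our setting differs in that the multipliers are unbounded and follow plain projected ascent. The new ingredients are a strict Lyapunov function for this case, obtained by subtracting a multiple of the Lagrangian from the gap, and filter and multiplier estimates that hold on the whole state space uniformly in $\alpha_x$.

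Section \ref{sec:problem} states the problem, and Section \ref{sec:alg} recalls the algorithms and studies their large-step limit. Section \ref{sec:analysis} contains the main results, and Section \ref{sec:sharp} shows their sharpness. Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\vspace{2pt}
\noindent\textbf{Notations.} Vectors are bold, $[\bx;\by]$ stacks two of them, and $\|\cdot\|$ is the Euclidean norm. We write $\|\bz\|_{\sA}$ for the distance to a set $\sA$, $\Proj_{\sX}$ for the projection onto $\sX$, and $[\cdot]_+$ for the componentwise positive part. A continuous function $\beta(r,t)$ is of class $\KL$ if it vanishes at $r=0$, increases in $r$, and is nonincreasing in $t$ with limit zero.

\section{Problem Formulation and a Motivating Example}\label{sec:problem}

\subsection{Problem Formulation}

The problem is
\begin{equation}\label{eq:gen}
\min_{\bx}\ f(\bx)\qquad\text{s.t.}\quad \bx\in\sX,\quad \bg(\bx)\le0 .
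\end{equation}
The known set $\sX\subseteq\R^n$ describes the hard constraints, and $\bg=[g_1;\dots;g_m]$ describes the asymptotic ones. Only values of $f$ and $\bg$ are available.

\begin{assumption}\label{ass:1}
The set $\sX$ is closed and convex with nonempty interior. On $\sX$, each of $f,g_1,\dots,g_m$ is convex with a locally Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{ass:2}
The solution set of \eqref{eq:gen} is nonempty and compact. There are $\bar\bx\in\sX$ and $\sigma>0$ with $g_j(\bar\bx)\le-\sigma$ for all $j$.
\end{assumption}

These correspond to the hypotheses of \cite[Theorem 2]{CPL22}, where an interior point is needed implicitly to leave room for probing. Put $\bz:=[\bx;\bla]\in\sZ:=\sX\times\R^m_+$ and
\[
L(\bx,\bla):=f(\bx)+\bla^\top\bg(\bx),\qquad \bp:=\nabla_{\bx}L(\bx,\bla),\qquad q(\bla):=\inf_{\bx\in\sX}L(\bx,\bla).
\]
Let $f^*$ be the optimal value and $\sA$ the set of saddle points of $L$ on $\sZ$. This set is nonempty and compact.

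\subsection{A Scalar Linear Program}

The difficulty is already visible in
\begin{equation}\label{eq:lp}
\min\ -x\qquad\text{s.t.}\quad x\in[-1,1],\quad x\le0 ,
\end{equation}
which models raising an actuator until a measured limit is reached. Here $L=(\lambda-1)x$ and $\sA=\{[0;1]\}$. Both assumptions hold.

\section{Model-Free Feedback Algorithm and Its Large-Step Limit}\label{sec:alg}

\subsection{Projected Primal-Dual Gradient Dynamics}

For gains $k_x,k_\lambda>0$ and steps $\alpha_x,\alpha_\lambda>0$, the P-PDGD is
\begin{equation}\label{eq:gd}
\dot\bx=k_x\bw,\quad \bx+\bw\in Y(\bz),\qquad\quad
\dot\bla=k_\lambda\bu,\quad \bu:=[\bla+\alpha_\lambda\bg(\bx)]_+-\bla,
\end{equation}
where $Y(\bz):=\{\Proj_{\sX}(\bx-\alpha_x\bp)\}$. For compact $\sX$ we also allow $\alpha_x=\infty$, with $1/\alpha_x=0$ and $Y(\bz):=\arg\min_{\bv\in\sX}\bp^\top\bv$. This differential inclusion is used only in the analysis. We call $\sA$ \emph{uniformly globally asymptotically stable} (UGAS) if, for some $\beta_0\in\KL$, all solutions in $\sZ$ satisfy
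\begin{equation}\label{eq:ugas}
\|\bz(t)\|_{\sA}\le\beta_0(\|\bz(0)\|_{\sA},t),\qquad t\ge0 .
\end{equation}
We always take $\beta_0(r,0)\ge r$.

\begin{proposition}\label{prop:orbit}
For problem \eqref{eq:lp} and any finite gains and steps, $\sA$ is not UGAS for \eqref{eq:gd}.
\end{proposition}
\begin{proof}
Let $\Omega:=\sqrt{k_x\alpha_xk_\lambda\alpha_\lambda}$ and consider
\begin{equation}\label{eq:orbit}
x=a\cos\Omega t,\quad \lambda=1+\frac{ak_\lambda\alpha_\lambda}{\Omega}\sin\Omega t,
\qquad 0<a\le\min\Big\{\frac1{1+\Omega/k_x},\ \frac1{\alpha_\lambda(1+k_\lambda/\Omega)}\Big\}.
\end{equation}
The two bounds on $a$ make the primal and the dual projection inactive, respectively. Then \eqref{eq:gd} reads $\dot x=-k_x\alpha_x(\lambda-1)$, $\dot\lambda=k_\lambda\alpha_\lambda x$, and \eqref{eq:orbit} is a periodic solution.
\end{proof}

This contradicts \cite[Theorem 1]{CPL22}, whose proof takes the gradient of $L(\bx,\bla^*)-L(\bx^*,\bla)$ to be $[\bp;-\bg(\bx)]$. However, the orbits \eqref{eq:orbit} shrink as $\alpha_x\to\infty$. Part (a) of the next theorem shows that no oscillation survives in the limit, for any convex program. Part (b) is the classical case, included for completeness.

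\begin{theorem}\label{thm:gd}
(Global Asymptotic Stability of P-PDGD). Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $k_x,k_\lambda,\alpha_\lambda>0$. Then $\sA$ is UGAS for \eqref{eq:gd} if either (a) $\sX$ is compact and $\alpha_x=\infty$, or (b) $f$ is strictly convex and $\alpha_x<\infty$.
\end{theorem}

The proof is given in Appendix \ref{app:gd}.

\subsection{Projected Primal-Dual Zeroth-Order Dynamics}

The plant receives the input $\hat\bx:=\bx+\epsilon_a\bd(t)$, where $\bd(t):=(d(\omega_it))_{i=1}^n$ and $\omega_i:=2\pi\kappa_i/\epsilon_\omega$.

\begin{assumption}\label{ass:3}
The signal $d$ is bounded, piecewise continuous and $2\pi$-periodic, with mean zero and mean square $\eta_d>0$. The $\kappa_i$ are fixed positive rationals such that $d(\omega_it)d(\omega_jt)$ has mean zero for $i\ne j$.
\end{assumption}

Let $\bar d:=\sup|d|$ and $\hat\sX:=\{\bx:\bx+\epsilon_a\bar d\,[-1,1]^n\subseteq\sX\}$. Fix a cube $\bx^\circ+r^\circ[-1,1]^n\subseteq\sX$. For $\epsilon_a\bar d\le r^\circ$, convexity gives
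\begin{equation}\label{eq:shrink}
\hat\bv:=\bv+(\epsilon_a\bar d/r^\circ)(\bx^\circ-\bv)\in\hat\sX\qquad\forall\bv\in\sX .
\end{equation}
In particular, $\Proj_{\hat\sX}\to\Proj_{\sX}$ uniformly on bounded sets as $\epsilon_a\to0$.

The measurements are $[\tilde f;\tilde\bg]=[f(\hat\bx);\bg(\hat\bx)]+\bm e(t)$, where $\bm e$ is any measurable signal with $\|\bm e(t)\|\le\bar e$. The P-PDZD of \cite{CPL22} is
\begin{subequations}\label{eq:zd}
\begin{align}
\dot\bx&=k_x(\by-\bx),\qquad \by:=\Proj_{\hat\sX}(\bx-\alpha_x\bxi),\\
\dot\bla&=k_\lambda\big([\bla+\alpha_\lambda\bmu]_+-\bla\big),\\
\epsilon_g\dot\bxi&=-\bxi+\frac{\tilde f+\bla^\top\tilde\bg}{\epsilon_a\eta_d}\,\bd(t),\label{eq:zd:xi}\\
\epsilon_g\dot\bmu&=-\bmu+\tilde\bg .
\end{align}
\end{subequations}
Write $\bpsi:=[\bxi;\bmu]$. Initial states are always taken in $\hat\sX\times\R_+^m\times\R^{n+m}$. Since $\bx(t)$ is a weighted average of $\bx(t_0)$ and past values of $\by$, it stays in $\hat\sX$. Hence \emph{the hard constraint $\hat\bx(t)\in\sX$ always holds}. Likewise $\bla(t)\ge0$. If $\sX$ is compact, then $\bmu$ is bounded and $\bla,\bxi$ grow at most linearly, so solutions exist for all $t\ge t_0$.

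\subsection{Decentralized P-PDZD for Multi-Agent Systems}

Suppose that $f=\sum_if_i(\bx_i)$ and $\sX=\prod_i\sX_i$, and let $\mathcal J_i$ index the constraints that depend on $\bx_i$. Then $\hat\sX=\prod_i\hat\sX_i$. In the decentralized P-PDZD of \cite{CPL22}, agent $i$ replaces the numerator in its block of \eqref{eq:zd:xi} by $\tilde f_i+\sum_{j\in\mathcal J_i}\lambda_j\tilde g_j$. Every result of Section \ref{sec:analysis} also holds for this version; see the comment after \eqref{eq:ripple}.

\section{Performance Analysis of P-PDZD}\label{sec:analysis}

Assumptions \ref{ass:1}--\ref{ass:3} are in force from now on. The small parameters and the measurement error enter the hypotheses through the single number
\begin{equation}\label{eq:delta}
\delta:=\epsilon_g+\epsilon_a+\frac{\epsilon_\omega}{\epsilon_a\epsilon_g}+\frac{\bar e}{\epsilon_a}.
\end{equation}
Its terms account for the filter lag, the probing bias, the ripple left in $\bxi$, and the demodulated error.

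\subsection{Stability Analysis}

The following theorem is the main result. It is proved in Appendix \ref{app:global}.

\begin{theorem}\label{thm:global}
(Uniform Global Practical Asymptotic Stability). Let $\sX$ be compact, and fix any $k_x,k_\lambda,\alpha_\lambda>0$. There is $\beta\in\KL$ with the following property. For each $\nu>0$ there is $\delta^*>0$ such that, whenever
\begin{equation}\label{eq:rule}
1/\alpha_x+\delta\le\delta^*,
\end{equation}
every solution of the P-PDZD \eqref{eq:zd}, from any initial time and state, satisfies
\begin{equation}\label{eq:global}
\|\bz(t)\|_{\sA}\le\beta\big(\|\bz(t_0)\|_{\sA}+\epsilon_g\|\bpsi(t_0)\|,\ t-t_0\big)+\nu,\qquad\forall t\ge t_0 .
\end{equation}
\end{theorem}

The theorem needs no strict convexity, no uniqueness of the solution and no cap on the multipliers. The terms of \eqref{eq:rule} may be reduced in any order; for instance, $\alpha_x\epsilon_g$ may be arbitrarily large. A global bound must involve $\bpsi(t_0)$, because a large $\bmu(t_0)$ displaces $\bla$.

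We next compare with \cite{CPL22}, where the gains and steps are fixed. The P-PDZD is SGPAS in the sense of that paper if there is $\beta\in\KL$ such that, for each compact $\mathcal D\subset\sZ\times\R^{n+m}$ and each $\nu>0$,
\begin{equation}\label{eq:nested}
\exists\epsilon_g^*\ \ \forall\epsilon_g\in(0,\epsilon_g^*)\ \ \exists\epsilon_a^*\ \ \forall\epsilon_a\in(0,\epsilon_a^*)\ \ \exists\epsilon_\omega^*\ \ \forall\epsilon_\omega\in(0,\epsilon_\omega^*),
\end{equation}
all solutions with $\bar e=0$ that start in $\mathcal D$ satisfy\footnote{In \cite{CPL22} the distance is measured to the saddle set of the problem on $\hat\sX$. We use $\sA$, which does not depend on the tuning. For \eqref{eq:lp} and small $\epsilon_a$ the two sets coincide.}
\begin{equation}\label{eq:sg}
\|\bz(t)\|_{\sA}\le\beta(\|\bz(t_0)\|_{\sA},t-t_0)+\nu,\qquad\forall t\ge t_0 .
\end{equation}

\begin{theorem}\label{thm:fixed}
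(Fixed Gains and Steps). Fix finite $k_x,k_\lambda,\alpha_x,\alpha_\lambda>0$, and allow $\sX$ to be unbounded. The following are equivalent:
\begin{itemize}
\item[(i)] $\sA$ is UGAS for the P-PDGD;
\item[(ii)] the P-PDZD is SGPAS;
\item[(iii)] property (ii) holds with \eqref{eq:nested} and $\bar e=0$ replaced by the single condition $\delta\le\delta^*(\mathcal D,\nu)$.
\end{itemize}
If $\sX$ is compact, they are also equivalent to
\begin{itemize}
\item[(iv)] for some $\beta\in\KL$ and each $\nu>0$, all solutions satisfy \eqref{eq:global} whenever $\delta\le\delta^*(\nu)$.
\end{itemize}
\end{theorem}

See Appendix \ref{app:fixed} for the proof. By Proposition \ref{prop:orbit}, SGPAS fails for \eqref{eq:lp} under every choice of gains and steps, so \cite[Theorem 2]{CPL22} is false as stated. Whenever SGPAS does hold, for instance for strictly convex $f$, Theorem \ref{thm:fixed} strengthens it.

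\subsection{Convergence Rate}

Convexity alone does not give a rate for converting function values into distances. We therefore state the rate for the optimality error
\[
E(\bz):=|f(\bx)-f^*|+\|[\bg(\bx)]_+\|+f^*-q(\bla),
\]
which is nonnegative and vanishes exactly on $\sA$.

\begin{theorem}\label{thm:rate}
(Exponential Convergence). Let $\sX$ be compact, fix $k_x,k_\lambda>0$, and put $\gamma:=\frac14\min\{k_x,k_\lambda\}$. There are $C,c>0$ such that, whenever $\alpha_x=\alpha_\lambda=\alpha\ge1$ and $\delta\le c/\alpha^2$, every solution of \eqref{eq:zd} satisfies
\begin{equation}\label{eq:rate}
E(\bz(t))\le C\alpha\,e^{-\gamma(t-t_0-T)}+\frac C\alpha\qquad\forall t\ge t_0+T,
\end{equation}
where $T:=C\big(1+\|\bla(t_0)\|/\alpha+\epsilon_g\|\bpsi(t_0)\|\big)$.
\end{theorem}

The proof is in Appendix \ref{app:rate}. The constants $C,c$ depend on the problem, but $\gamma$ does not. The bound concerns the current state, with no time averaging. It does not come from rescaling time, since $\|\dot\bx\|\le k_x\operatorname{diam}\sX$ for every $\alpha$. An error $\nu$ is attained with $\alpha$ of order $1/\nu$, with $\epsilon_g,\epsilon_a$ of order $\nu^2$, and with $\epsilon_\omega$ of order $\nu^6$. This takes time $T+(2/\gamma)\ln\alpha$ and tolerates $\bar e$ of order $\nu^4$. We do not claim that the last three powers of $\nu$ are optimal.

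\subsection{Robustness to Plant Dynamics}

Suppose now that the measurements come from a plant
\[
\epsilon_p\dot\bchi=F(\bchi,\hat\bx),\qquad[\tilde f;\tilde\bg]=H(\bchi,\hat\bx),
\]
where $F$ is locally Lipschitz and $H$ is Lipschitz. Assume that there are a Lipschitz map $\bchi^*$ on $\sX$ and a matrix $Q\succ0$ such that, for all $\bchi$ and all $\bv\in\sX$,
\[
H(\bchi^*(\bv),\bv)=[f(\bv);\bg(\bv)],\qquad(\bchi-\bchi^*(\bv))^\top QF(\bchi,\bv)\le-\|\bchi-\bchi^*(\bv)\|^2 .
\]

\begin{corollary}\label{cor:plant}
(Plant Dynamics). In the setting of Theorem \ref{thm:global}, let $d$ be Lipschitz and $\nu>0$. If
$1/\alpha_x+\epsilon_g+\epsilon_a+\epsilon_\omega/(\epsilon_a\epsilon_g)+\epsilon_p/\epsilon_\omega$
is sufficiently small, then $\limsup_{t\to\infty}\|\bz(t)\|_{\sA}\le\nu$ for all initial states of the plant and the controller.
\end{corollary}

The proof is in Appendix \ref{app:plant}.

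\section{Sharpness on Scalar Linear Programs}\label{sec:sharp}

\subsection{Necessity of the Tuning Rule}

Let $n=m=1$, $\sX=[-1,1]$ and $\bar e=0$. Fix $k_x,k_\lambda,\alpha_\lambda$, $d$ and $\kappa_1$. Consider a sequence of tunings $(\alpha_x,\epsilon_g,\epsilon_a,\epsilon_\omega)$ with $\inf\alpha_x>0$, $\epsilon_g\le1$ and $\epsilon_a\bar d\le1$. Call it \emph{admissible} for a problem if there is $\beta\in\KL$ such that, for each $\nu>0$, all but finitely many of the tunings give \eqref{eq:global} for all solutions.

\begin{theorem}\label{thm:nec}
(Necessary and Sufficient Tuning). The following are equivalent:
\begin{itemize}
\item[(i)] the sequence is admissible for every problem on $[-1,1]$ that satisfies Assumptions \ref{ass:1} and \ref{ass:2};
\item[(ii)] it is admissible for every such problem with affine $f$ and $g$;
\item[(iii)] $1/\alpha_x+\epsilon_g+\epsilon_a+\epsilon_\omega/(\epsilon_a\epsilon_g)\to0$ along the sequence.
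\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:nec}.

\subsection{Residual, Rate and Compactness}

For fixed gains and steps, solutions of \eqref{eq:zd} converge to those of \eqref{eq:gd} on bounded time intervals as $\delta\to0$; see Appendix \ref{app:fixed}. We use this in the first and third observations below.

\emph{1) Residual.} For $\alpha_x=\alpha_\lambda=\alpha$, the amplitude $a$ in \eqref{eq:orbit} can be of order $1/\alpha$. So the term $C/\alpha$ in \eqref{eq:rate} cannot be replaced by $o(1/\alpha)$.

\emph{2) Rate.} Take $f=x$ and $g=-1$ on $[-1,1]$, so that $E=(x+1)+\lambda$. Every tuning gives $\dot x\ge-k_x(x+1)$ and $\dot\lambda\ge-k_\lambda\lambda$. From $\bz(0)=[0;1]$ we get $E(\bz(t))\ge e^{-4\gamma t}$.

\emph{3) Compactness.} If $[-1,1]$ is replaced by $\R$ in \eqref{eq:lp}, the first bound on $a$ in \eqref{eq:orbit} disappears. One amplitude $a$ is then allowed for all $\alpha_x\ge1$, so Theorem \ref{thm:global} fails for unbounded $\sX$. It applies again, with the same $\sA$, once $\sX$ is intersected with a cube that contains the solution set in its interior.

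\section{Conclusion}\label{sec:conc}

Under compact hard constraints, the P-PDZD needs no modification to solve smooth convex programs with a Slater point to any prescribed precision from all initial states. The primal projection step has to be treated as a tuning parameter, and \eqref{eq:rule} is the exact requirement on the tuning. Large steps also give exponential convergence to an explicit residual at a problem-independent rate. The optimal dependence of the probing frequency on the precision remains open.

\appendices
\section{Lemmas and Proofs}

No estimate depends on the phase of $\bd$, so we take $t_0=0$. When $\sX$ is compact, $D$ is its diameter, and $C,c$ are positive constants that may change from line to line. They depend only on the problem, on $d,\kappa_i,k_x,k_\lambda$, and on a positive lower bound for $\alpha_x$ and $\alpha_\lambda$. Differential relations hold almost everywhere. We write $J$ for the Jacobian of $\bg$ at $\bx$, and put $\theta:=\frac12\min\{k_x,k_\lambda\}$.

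\subsection{Proof of Theorem \ref{thm:gd}}\label{app:gd}

Define the gap functions
\[
\Gamma:=\max_{\bv\in\sX}\Big\{\bp^\top(\bx-\bv)-\frac{\|\bv-\bx\|^2}{2\alpha_x}\Big\},\qquad
\Phi:=\max_{\bm\eta\ge0}\Big\{\bg(\bx)^\top(\bm\eta-\bla)-\frac{\|\bm\eta-\bla\|^2}{2\alpha_\lambda}\Big\},
\]
and $G:=k_x\Gamma+k_\lambda\Phi$. They are nonnegative and locally Lipschitz on $\sZ$. The maximizers are the points $\bx+\bw\in Y(\bz)$ and $\bla+\bu$. By the KKT conditions, $G=0$ exactly on $\sA$.

The vector $\bn_x:=-\bp-\bw/\alpha_x$ is an outer normal to $\sX$ at $\bx+\bw$, and $\bn_\lambda:=\bg-\bu/\alpha_\lambda$ is an outer normal to $\R^m_+$ at $\bla+\bu$. Hence
\begin{equation}\label{eq:S}
S_x:=\bn_x^\top\bw=\Gamma-\frac{\|\bw\|^2}{2\alpha_x}\ge0,\qquad
S_\lambda:=\bn_\lambda^\top\bu=\Phi-\frac{\|\bu\|^2}{2\alpha_\lambda}\ge0 .
\end{equation}
Also $\|\bu\|\le\alpha_\lambda\|\bg\|$, since projections are nonexpansive.

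Consider a locally Lipschitz curve in $\sZ$, written as
\begin{equation}\label{eq:pert}
\dot\bx=k_x\bw+\br_x,\qquad\dot\bla=k_\lambda\bu+\br_\lambda,\qquad\bx+\bw\in Y(\bz).
\end{equation}
Take a time at which $\bz,\bp,\Gamma,\Phi$ are differentiable, and freeze the maximizers. The frozen expressions touch $\Gamma$ and $\Phi$ from below at that time, so they have the same derivatives:
\[
\dot\Gamma=-\dot\bp^\top\bw-\bn_x^\top\dot\bx,\qquad\dot\Phi=\bu^\top J\dot\bx-\bn_\lambda^\top\dot\bla .
\]
Monotonicity of $\nabla_{\bx}L(\cdot,\bla)$, applied to difference quotients, gives $\dot\bp^\top\dot\bx\ge\dot\bla^\top J\dot\bx$. Substituting \eqref{eq:pert}, we obtain
\begin{equation}\label{eq:Gdot}
\dot G\le-k_x^2S_x-k_\lambda^2S_\lambda+(\dot\bp-k_x\bn_x)^\top\br_x-(J\dot\bx+k_\lambda\bn_\lambda)^\top\br_\lambda .
\end{equation}
The term $S_\lambda$ vanishes when the dual projection is inactive. The next lemma recovers the missing dissipation by subtracting the Lagrangian.

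\begin{lemma}\label{lem:W}
Let $\sX$ be compact, $\alpha_x\in(0,\infty]$, and $W:=G+\theta\big(f^*-L+D^2/(2\alpha_x)\big)$. On $\sZ$, for every $s\in(0,1]$,
\begin{gather}
W\ge\tfrac12G+\theta\big(f^*-q(\bla)\big)\ge0,\qquad\|\bla\|\le C(1+W),\label{eq:Wlow}\\
W\le\Big(1+\frac1{2s}\Big)G+\frac{Cs(1+W^2)}{\alpha_\lambda}+\frac C{\alpha_x}.\label{eq:Wup}
\end{gather}
Along any curve \eqref{eq:pert} with $\|\dot\bx\|\le k_xD$,
\begin{equation}\label{eq:Wdot}
\dot W\le-\theta G+C/\alpha_x+C(1+\|\bla\|+\|\dot\bla\|)\|\br_x\|+C\|\br_\lambda\| .
\end{equation}
\end{lemma}

\begin{proof}
Convexity gives
\begin{equation}\label{eq:Lq}
L-q(\bla)\le\max_{\bv\in\sX}\bp^\top(\bx-\bv)\le\Gamma+D^2/(2\alpha_x).
\end{equation}
Since $\theta\Gamma\le G/2$, this proves the first part of \eqref{eq:Wlow}. The second part follows from $q(\bla)\le f(\bar\bx)-\sigma\|\bla\|$.

Let $\bla^*$ be an optimal multiplier. Taking $\bm\eta=\bla+s(\bla^*-\bla)$ in the definition of $\Phi$ gives
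\[
f^*-L\le L(\bx,\bla^*)-L(\bx,\bla)=\bg^\top(\bla^*-\bla)\le\frac\Phi s+\frac{s\|\bla-\bla^*\|^2}{2\alpha_\lambda}.
\]
With $\theta\Phi\le G/2$ and \eqref{eq:Wlow}, this proves \eqref{eq:Wup}.

Finally, $-\bp^\top\bw=\Gamma+\|\bw\|^2/(2\alpha_x)$ and $\bg^\top\bu\ge\Phi$. Therefore
\[
-\dot L\le k_x\Gamma-k_\lambda\Phi+C/\alpha_x-\bp^\top\br_x-\bg^\top\br_\lambda .
\]
Add $\theta$ times this inequality to \eqref{eq:Gdot} and use \eqref{eq:S}. The terms without $\br_x,\br_\lambda$ sum to at most
\[
-k_x(k_x-\theta)\Gamma-\theta k_\lambda\Phi+C/\alpha_x\le-\theta G+C/\alpha_x .
\]
The other terms are bounded using $\|\bp\|+\|\bn_x\|+\|\dot\bp\|\le C(1+\|\bla\|+\|\dot\bla\|)$ and $\|\bn_\lambda\|\le2\|\bg\|$.
\end{proof}

\emph{Proof of part (a).} By \eqref{eq:Wlow}, the continuous function $W$ has compact sublevel sets and vanishes exactly on $\sA$. Taking $s=cW/(1+W^2)$ with small $c$ in \eqref{eq:Wup} gives $G\ge cW^2/(1+W^2)$. By \eqref{eq:Wdot}, all solutions satisfy $\dot W\le-cW^2/(1+W^2)$. The comparison principle yields \eqref{eq:ugas}.

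\emph{Proof of part (b).} For $\bz^*\in\sA$, put
\[
V:=\frac{\|\bx-\bx^*\|^2}{2k_x\alpha_x}+\frac{\|\bla-\bla^*\|^2}{2k_\lambda\alpha_\lambda}.
\]
Normality gives $\bn_x^\top(\bx^*-\bx)\le S_x$ and $\bn_\lambda^\top(\bla^*-\bla)\le S_\lambda$. Hence
$\dot V\le S_x+S_\lambda-\bp^\top(\bx-\bx^*)+\bg^\top(\bla-\bla^*)$. By convexity and \eqref{eq:Gdot},
\begin{equation}\label{eq:xia}
\tfrac{d}{dt}(G+\theta^2V)\le-\theta^2\big[L(\bx,\bla^*)-L(\bx^*,\bla)\big]\le0 .
\end{equation}
So every saddle point is stable, and solutions from bounded sets are uniformly bounded. This much does not use strict convexity.

The bracket in \eqref{eq:xia} is integrable and uniformly continuous in time, so it vanishes on the omega-limit set. For strictly convex $f$, this forces $\bx=\bx^*$ and $\bla^\top\bg(\bx^*)=0$ there. Invariance then gives $\bw=0$, so the omega-limit set lies in $\sA$. For a continuous vector field on a closed set, a compact set that is stable and globally attractive satisfies \eqref{eq:ugas} \cite[Theorem 7.12]{GST}. \qed

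\subsection{Global Estimates for the P-PDZD}

In this subsection $\sX$ is compact, so $\|\dot\bx\|\le k_xD$. The quantities $L,\bp,\bg,\bu$ are evaluated at $\bz(t)$ along a solution of \eqref{eq:zd}.

We first remove the ripple from $\bxi$. This step needs only $\epsilon_a,\epsilon_g\le1$. By Assumption \ref{ass:3}, the primitives
\[
\bm\pi(t):=\int_0^t\bd/\eta_d\,ds,\qquad\Pi(t):=\int_0^t(\bd\bd^\top/\eta_d-I)\,ds
\]
are bounded by $C\epsilon_\omega$. By Taylor's formula, the forcing term in \eqref{eq:zd:xi} equals $\bp+L\dot{\bm\pi}/\epsilon_a+\dot\Pi\bp$, up to an error of norm at most $C(\epsilon_a+\bar e/\epsilon_a)(1+\|\bla\|)$. Put $\brho:=(L\bm\pi/\epsilon_a+\Pi\bp)/\epsilon_g$, and let $\bm b$ be that error minus $\brho+\dot L\bm\pi/\epsilon_a+\Pi\dot\bp$. Since $|\dot L|+\|\dot\bp\|\le C(1+\|\bla\|+\|\dot\bla\|)$, we get
\begin{equation}\label{eq:ripple}
\begin{gathered}
\epsilon_g\tfrac d{dt}(\bxi-\brho)=-(\bxi-\brho)+\bp+\bm b,\\
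\|\brho\|\le C(\delta-\epsilon_g)(1+\|\bla\|),\qquad
\|\bm b\|\le C(\delta-\epsilon_g)(1+\|\bla\|+\|\dot\bla\|).
\end{gathered}
\end{equation}
In the decentralized version, define block $i$ of $\brho$ using $L_i:=f_i+\sum_{j\in\mathcal J_i}\lambda_jg_j$ and $\nabla_{\bx}L_i$ in place of $L$ and $\bp$. Since $\nabla_{\bx_i}L_i=\nabla_{\bx_i}L$, \eqref{eq:ripple} still holds. The proofs for Section \ref{sec:analysis} use \eqref{eq:zd:xi} only through \eqref{eq:ripple}.

In the next two lemmas, $\delta\le c$ for a small constant $c\le1$, and $\alpha_\lambda\delta\le1$. Set
\[
M:=1+\|\bla\|+\|\bu\|,\qquad
\tau:=2\epsilon_g\ln\frac{1+\|\bpsi(0)\|}{\epsilon_g}\le2\big(\epsilon_g\|\bpsi(0)\|+\sqrt{\epsilon_g}\big).
\]

\begin{lemma}\label{lem:filter}
For $t\le\tau$, we have $\|\bz(t)-\bz(0)\|\le C\alpha_\lambda(\epsilon_g\|\bpsi(0)\|+\sqrt{\epsilon_g})$. For $t\ge\tau$,
\begin{gather}
\|\bmu-\bg\|\le C\delta,\qquad\|\bxi-\bp\|\le C\delta M,\qquad\|\dot\bla\|\le C\min\{M,\alpha_\lambda\},\label{eq:filter}\\
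\bp^\top(\by-\bv)\le C/\alpha_x+C\delta M\qquad\forall\bv\in\sX.\label{eq:lmo}
\end{gather}
\end{lemma}

\begin{proof}
Let $h(t):=(1+\|\bpsi(0)\|)e^{-t/\epsilon_g}$. Since $1+s\le2e^{s/2}$,
\begin{equation}\label{eq:h}
(1+t/\epsilon_g)h(t)\le2\epsilon_g\qquad\text{for }t\ge\tau .
\end{equation}
We have $\epsilon_g\frac d{dt}(\bmu-\bg)=-(\bmu-\bg)+(\tilde\bg-\bg)-\epsilon_gJ\dot\bx$, and the last two terms are bounded by $C\delta$. Thus $\|\bmu-\bg\|\le C(h+\delta)$, and $\|\dot\bla-k_\lambda\bu\|\le C\alpha_\lambda(h+\delta)$. It follows that
\[
\|\dot\bla\|\le C(M+\alpha_\lambda h),\qquad\|\dot\bz\|+|\dot M|\le C\alpha_\lambda(1+h).
\]
Integration gives the claim for $t\le\tau$. With \eqref{eq:h}, we also obtain the first and third bounds in \eqref{eq:filter}. Moreover, for $s\le t$,
\begin{gather*}
M(s)\le M(t)+C\alpha_\lambda\big(t-s+\epsilon_gh(s)\big),\\
1+\|\bla(s)\|+\|\dot\bla(s)\|\le C\big(M(t)+\alpha_\lambda(t-s)+\alpha_\lambda h(s)\big).
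\end{gather*}

By \eqref{eq:ripple}, $\bm\zeta:=\bxi-\brho-\bp$ solves $\epsilon_g\dot{\bm\zeta}=-\bm\zeta+\bm b-\epsilon_g\dot\bp$. Variation of constants, $\brho(0)=0$ and $\alpha_\lambda\epsilon_g\le1$ give, for all $t\ge0$,
\begin{equation}\label{eq:xi}
\|\bxi(t)-\bp(t)\|\le e^{-t/\epsilon_g}\|\bxi(0)-\bp(0)\|+C\delta\big(M(t)+\alpha_\lambda\,t\,h(t)/\epsilon_g\big).
\end{equation}
Since $\|\bp(0)\|\le CM(0)\le C(M(t)+t/\epsilon_g+h(0))$, the first term is at most $Ch(t)(M(t)+t/\epsilon_g)$. Now \eqref{eq:h} gives the second bound in \eqref{eq:filter}.

For $\hat\bv$ as in \eqref{eq:shrink}, the projection inequality gives
$\bxi^\top(\by-\hat\bv)\le(\bx-\by)^\top(\by-\hat\bv)/\alpha_x\le D^2/\alpha_x$.
Replacing $\bxi$ by $\bp$ and $\hat\bv$ by $\bv$ costs at most $C\delta M$. This proves \eqref{eq:lmo}.
\end{proof}

The error in \eqref{eq:lmo} grows only linearly in $\bla$. The Slater margin therefore dominates it however large $\bla$ is, which leads to the next lemma.

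\begin{lemma}\label{lem:mult}
Let $r_0:=1+\|\bla(0)\|/\alpha_\lambda+\epsilon_g\|\bpsi(0)\|$. Then $\|\bla(t)\|\le C\alpha_\lambda r_0$ for all $t\ge0$, and $\|\bla(t)\|\le C\alpha_\lambda$ for all $t\ge Cr_0$.
\end{lemma}

\begin{proof}
Let $t\ge\tau$ and $U:=\|\bla\|^2/(2k_\lambda\alpha_\lambda)+L/k_x$. Considering the two signs of $\lambda_j+\alpha_\lambda\mu_j$ shows that
\[
\frac{\lambda_j\dot\lambda_j}{k_\lambda\alpha_\lambda}=\lambda_j\max\{\mu_j,-\lambda_j/\alpha_\lambda\}\le\lambda_j\mu_j+\alpha_\lambda\mu_j^2 .
\]
So the first term of $U$ has derivative at most $\bla^\top\bg+C\delta\|\bla\|+C\alpha_\lambda$. By \eqref{eq:lmo} with $\bv=\bar\bx$, convexity, and $\|\bu\|+\|\dot\bla\|\le C\alpha_\lambda$,
\[
\dot L/k_x=\bp^\top(\by-\bx)+\bg^\top\dot\bla/k_x\le L(\bar\bx,\bla)-L(\bx,\bla)+C\delta\|\bla\|+C\alpha_\lambda .
\]
The terms $\bla^\top\bg(\bx)$ cancel in the sum. For small $\delta$ this leaves
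\[
\dot U\le-(\sigma-C\delta)\|\bla\|+C\alpha_\lambda\le-\tfrac\sigma2\|\bla\|+C\alpha_\lambda .
\]
Put $\ell:=\|\bla\|/\alpha_\lambda$. Since $|L|/\alpha_\lambda\le C(1+\ell)$, a constant $C_0$ can be chosen so that $\tilde U:=C_0+2k_\lambda U/\alpha_\lambda$ satisfies
\[
c(1+\ell)^2\le\tilde U\le C(1+\ell)^2,\qquad \tfrac d{dt}\tilde U\le-k_\lambda\sigma\ell+C .
\]
Thus $\tilde U^{1/2}$ decreases at speed at least $c$ whenever it exceeds a constant, and
\[
\tilde U(t)^{1/2}\le\max\big\{C,\ \tilde U(\tau)^{1/2}-c(t-\tau)\big\}.
\]
Finally, $\tau\le2r_0$, and $\ell\le Cr_0$ on $[0,\tau]$ by Lemma \ref{lem:filter}.
\end{proof}

\begin{lemma}\label{lem:limit}
Fix $k_x,k_\lambda,\alpha_\lambda$ and $\alpha^\circ\in(0,\infty]$, and put $\Delta:=|1/\alpha_x-1/\alpha^\circ|+\delta$.
\begin{itemize}
\item[(a)] Consider solutions $\bz^i$ of \eqref{eq:zd} with $\Delta^i\to0$, and times $s^i\ge\tau^i$ such that $\bz^i(s^i)$ is bounded. A subsequence of $\bz^i(s^i+\cdot)$ converges locally uniformly to a solution of \eqref{eq:gd} with step $\alpha^\circ$.
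\item[(b)] Suppose that the solutions of \eqref{eq:gd} with step $\alpha^\circ$ and $\|\bz(0)\|_{\sA}\le R$ satisfy \eqref{eq:ugas}. For each $\nu>0$ there is $\delta^*>0$ such that, for every solution of \eqref{eq:zd}, the conditions $\Delta\le\delta^*$, $s\ge\tau$ and $\|\bz(s)\|_{\sA}\le R$ imply
\[
\|\bz(s+t)\|_{\sA}\le\beta_0(\|\bz(s)\|_{\sA},t)+\nu\qquad\forall t\ge0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:filter}, the shifted curves are uniformly Lipschitz. A subsequence converges locally uniformly to some $\bz$, and then $\bxi^i\to\bp$ and $\bmu^i\to\bg$ locally uniformly. The dual equation passes to the limit. So does the primal equation if $\alpha^\circ<\infty$.

If $\alpha^\circ=\infty$, then $\by^i=\bx^i+\dot\bx^i/k_x$ converges weakly in $L^2[0,T]$, for each $T$, to $\by:=\bx+\dot\bx/k_x$. This limit takes values in the closed convex set $\sX$. By \eqref{eq:lmo},
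$\int_0^T(\bp^\top\by-\min_{\bv\in\sX}\bp^\top\bv)\,dt\le0$.
The integrand is nonnegative, so $\by\in Y(\bz)$ almost everywhere.

(b) We may assume $\nu\le R$. Choose $T>0$ with $\beta_0(R,T)\le\nu/2$. For small $\delta^*$, the claim holds on $0\le t\le2T$ with $\nu/2$ in place of $\nu$. Otherwise (a) would produce a solution of \eqref{eq:gd} violating \eqref{eq:ugas}. In particular, $\|\bz\|_{\sA}\le\nu\le R$ on $[s+T,s+2T]$. Repeating the argument from $s+T,s+2T,\dots$ gives $\|\bz\|_{\sA}\le\nu$ on $[s+T,\infty)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}\label{app:global}

Take $\alpha^\circ=\infty$ and $\beta_0$ from Theorem \ref{thm:gd}(a). Constants may now depend on the fixed $\alpha_\lambda$. Let $r:=\|\bz(0)\|_{\sA}+\epsilon_g\|\bpsi(0)\|$.

\noindent\textbf{Step 1)} \emph{Enter a fixed compact set.}
By Lemma \ref{lem:mult}, there is a constant $C_1$ such that, for all small $\delta^*$, we have $\tau\le C_1(1+r)$ and
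\[
\|\bz(t)\|_{\sA}\le C_1(1+r)\ \text{ for }t\ge0,\qquad\|\bz(t)\|_{\sA}\le C_1\ \text{ for }t\ge C_1(1+r).
\]
Put $s:=\tau$ if $r\le1$, and $s:=C_1(1+r)$ otherwise. Using Lemma \ref{lem:filter} in the first case, we find a constant $C_2$ such that, in both cases,
\[
\tau\le s\le C_1(1+r),\qquad\|\bz(s)\|_{\sA}\le2C_1,\qquad\sup_{t\le s}\|\bz(t)\|_{\sA}\le C_2(r+\sqrt{\epsilon_g}).
\]

\noindent\textbf{Step 2)} \emph{Construct $\beta$.}
Apply Lemma \ref{lem:limit}(b) with $R=2C_1$ and precision $\nu/2$. The resulting $\delta^*$ does not depend on the initial state. With $t':=[t-C_1(1+r)]_+$, we get for all $t\ge0$
\[
\|\bz(t)\|_{\sA}\le\beta_0\big(C_2(r+\sqrt{\epsilon_g}),t'\big)+\frac\nu2
\le\beta_0(2C_2r,t')+\beta_0(2C_2\sqrt{\epsilon_g},0)+\frac\nu2 .
\]
Reduce $\delta^*$ so that the middle term is at most $\nu/2$. Then \eqref{eq:global} holds with
$\beta(r,t):=\beta_0(2C_2r,[t-C_1(1+r)]_+)$. This function is of class $\KL$ and is independent of $\nu$. \qed

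\subsection{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

Throughout, $\alpha^\circ=\alpha_x$.

\noindent\textbf{Step 1)} \emph{Reduce semi-global statements to compact $\sX$.}
Fix $R>1$ and consider initial states with $\|\bz(0)\|_{\sA}\le R-1$ and $\|\bpsi(0)\|\le R$. By \eqref{eq:xia}, the solutions of \eqref{eq:gd} with $\|\bz(0)\|_{\sA}\le R$ satisfy $\|\bz(t)\|_{\sA}\le R'$ for some $R'\ge R$. Under (i), take $R'=\beta_0(R,0)$. Let
\[
\sF:=\{\bz\in\sZ:\|\bz\|_{\sA}\le R'+1\},\qquad B:=R+1+2\max_{\sF}\|\bp\|.
\]
Choose a cube that contains the unit balls around $\bar\bx$, $\bx^\circ$, and all points $\bx$ and $\Proj_{\sX}(\bx-\alpha_x\bxi)$ with $\bz\in\sF$ and $\|\bxi\|\le B$. Let $\sX'$ be its intersection with $\sX$.

The problem on $\sX'$ satisfies our assumptions and has the same $\sA$, and the above solutions of \eqref{eq:gd} are unchanged. For small $\epsilon_a$, the systems \eqref{eq:zd} for $\sX$ and $\sX'$ agree where $\bz\in\sF$ and $\|\bxi\|\le B$. For small $\delta$, estimate \eqref{eq:xi} on $\sX'$ gives $\|\bxi\|\le B$ as long as $\bz\in\sF$. So the two systems have the same solution as long as the one for $\sX'$ stays in $\sF$. Lemmas \ref{lem:filter} and \ref{lem:limit} on $\sX'$ ensure this on any given bounded time interval and, under (i), for all time. We may therefore use these lemmas below.

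\noindent\textbf{Step 2)} \emph{Prove the implications.}
As $\delta\to0$, both $\tau$ and $\sup_{t\le\tau}\|\bz(t)-\bz(0)\|$ tend to zero uniformly over the above initial states. Since $\beta_0$ is uniformly continuous on $[0,R]\times\R_+$, Lemma \ref{lem:limit}(b) gives (i)$\Rightarrow$(iii) with $\beta=\beta_0$.

For (iii)$\Rightarrow$(ii), take $\epsilon_g^*=\epsilon_a^*=\delta^*/3$ and $\epsilon_\omega^*=\epsilon_a\epsilon_g\delta^*/3$.

By Lemma \ref{lem:limit}(a) and uniqueness for \eqref{eq:gd}, solutions of \eqref{eq:zd} with convergent initial states converge to the corresponding solution of \eqref{eq:gd}, locally uniformly, as $\delta\to0$. By \eqref{eq:shrink}, every point of $\sZ$ is a limit of allowed initial values. The quantifiers \eqref{eq:nested} permit $\nu\to0$ and $\delta\to0$ together. Passing to the limit in \eqref{eq:sg} proves (ii)$\Rightarrow$(i).

Let $\sX$ be compact. The argument of Appendix \ref{app:global}, with $\alpha^\circ=\alpha_x$, proves (i)$\Rightarrow$(iv). The inequality $\beta(a+b,t)\le\beta(2a,t)+\beta(2b,0)$ gives (iv)$\Rightarrow$(iii). \qed

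\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

By \eqref{eq:shrink}, for small $\epsilon_a$ the problem on $\hat\sX$ has a Slater point with margin $\sigma/2$. Its optimal multipliers are therefore bounded by $C$. Its dual function $\hat q$ and optimal value $\hat f^*$ satisfy
\begin{equation}\label{eq:hat}
0\le\hat q(\bla)-q(\bla)\le C\epsilon_a(1+\|\bla\|),\qquad0\le\hat f^*-f^*\le C\epsilon_a .
\end{equation}
In this proof, $\bw,\Gamma,G,W$ refer to the problem on $\hat\sX$. Lemma \ref{lem:W} holds for it with constants independent of $\epsilon_a$.

\noindent\textbf{Step 1)} \emph{Derive a differential inequality.}
Let $t\ge T_1:=Cr_0\ge\tau$, as in Lemma \ref{lem:mult}. Then $M\le C\alpha$, and hence $W\le C_1\alpha$ for a constant $C_1$. By \eqref{eq:filter} and nonexpansiveness of projections, the solution has the form \eqref{eq:pert} with
\[
\|\br_x\|\le C\alpha\delta M,\qquad\|\br_\lambda\|\le C\alpha\delta,\qquad\|\dot\bla\|\le CM .
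\]
By \eqref{eq:S} and \eqref{eq:Wlow}, $M^2\le C(1+W^2+\alpha W)\le C(1+\alpha W)$. Since $\alpha\delta\le1/\alpha$, inequality \eqref{eq:Wdot} gives
\begin{equation}\label{eq:di}
\dot W\le-\theta G+C\alpha^2\delta\,W+C/\alpha .
\end{equation}

\noindent\textbf{Step 2)} \emph{Obtain the rate.}
Use $W^2/\alpha\le C_1W$ and a small constant $s$ in \eqref{eq:Wup}. This gives $G\ge c_1W-C/\alpha$ for a constant $c_1>0$. If $\alpha^2\delta$ is small enough, \eqref{eq:di} yields
\[
W(t)\le C_1\alpha\,e^{-\theta c_1(t-T_1)/2}+C/\alpha,
\qquad\text{so}\qquad
W^2/\alpha\le C_1e^{-\theta c_1(t-T_1)/2}\,W+C/\alpha .
\]
Now take $s=1$ in \eqref{eq:Wup}. For $t\ge T_1+C$ we obtain $W\le\frac32G+\frac1{10}W+C/\alpha$, that is, $G\ge\frac35W-C/\alpha$. If also $C\alpha^2\delta\le\theta/10$ in \eqref{eq:di}, then
\[
\dot W\le-\tfrac\theta2W+C/\alpha=-\gamma W+C/\alpha .
\]
With $T$ a large enough constant multiple of $r_0$, it follows that $W(t)\le C_1\alpha e^{-\gamma(t-T)}+C/\alpha$ for $t\ge T$.

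\noindent\textbf{Step 3)} \emph{Bound $E$ by $C(W+1/\alpha)$.}
Since $u_j=\alpha g_j$ when $g_j\ge0$, \eqref{eq:S} gives
$\|[\bg]_+\|\le\sqrt{2\Phi/\alpha}\le\Phi+1/(2\alpha)$.
Next, $f-f^*\ge-\|\bla^*\|\,\|[\bg]_+\|$. In the other direction, \eqref{eq:Lq} and the choice $\bm\eta=0$ in $\Phi$ give
\[
f-\hat f^*\le(L-\hat q)-\bla^\top\bg\le\Gamma+\Phi+\frac{D^2+\|\bla\|^2}{2\alpha}\le C(W+1/\alpha).
\]
Also, $\hat f^*-\hat q\le W/\theta$ by \eqref{eq:Wlow}. The corrections in \eqref{eq:hat} are at most $C\alpha\delta\le C/\alpha$. This proves \eqref{eq:rate}. \qed

\subsection{Proof of Corollary \ref{cor:plant}}\label{app:plant}

The smallness condition implies $\epsilon_\omega\le\epsilon_a$, so $\|\dot{\hat\bx}\|\le C\epsilon_a/\epsilon_\omega$. With $C$ now depending also on the plant, $\tilde\bchi:=\bchi-\bchi^*(\hat\bx)$ satisfies
\[
\tfrac12\tfrac d{dt}(\tilde\bchi^\top Q\tilde\bchi)\le-\|\tilde\bchi\|^2/\epsilon_p+C(\epsilon_a/\epsilon_\omega)\|\tilde\bchi\| .
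\]
Thus $\tilde\bchi$ is bounded, and the closed-loop solution exists for all time. After some finite time $t_1$, we have $\|\tilde\bchi\|\le C\epsilon_p\epsilon_a/\epsilon_\omega$. From then on, the controller obeys \eqref{eq:zd} with $\bar e/\epsilon_a\le C\epsilon_p/\epsilon_\omega$. Since Theorem \ref{thm:global} is global, it applies from $t_1$ whatever state has been reached. \qed

\subsection{Proof of Theorem \ref{thm:nec}}\label{app:nec}

Theorem \ref{thm:global} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is immediate. Assume (ii), and let $\underline\alpha:=\inf\alpha_x$.

\noindent\textbf{Step 1)} \emph{Show that $\epsilon_a\to0$.}
Take $f=x+K$ and $g=-1$, with a constant $K\ge1$. Then $\sA=\{[-1;0]\}$. Since $x(t)\ge-1+\epsilon_a\bar d$, admissibility forces $\epsilon_a\to0$.

\noindent\textbf{Step 2)} \emph{Show that $\epsilon_\omega/(\epsilon_a\epsilon_g)\to0$.}
Suppose not, and put $\varrho:=\min\{1,\epsilon_\omega/\epsilon_g\}$. Along a subsequence, $\varrho/\epsilon_a$ is bounded away from zero. In this step, constants do not depend on $K$ or on the tuning.

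Let $\phi$ be the periodic solution of $\epsilon_g\dot\phi=-\phi+d(\omega_1t)$. It has mean zero and satisfies $|\phi|\le\bar d$. Integration by parts gives $|\phi|\le C\epsilon_\omega/\epsilon_g$, so $|\phi|\le C\varrho$. If $d_l\ne0$ is a Fourier coefficient of $d$, then the mean of $|\phi|$ is at least
$|d_l|/\sqrt{1+(l\omega_1\epsilon_g)^2}\ge c\varrho$.
Consequently, $\phi\le-c\varrho$ on at least a fraction $c$ of each period.

Use the problem of Step 1 with $\lambda(0)=0$ and $\mu(0)=-1$, so that $\lambda\equiv0$. Then $\zeta:=\xi-(K+x)\phi/(\epsilon_a\eta_d)$ solves
\[
\epsilon_g\dot\zeta=-\zeta+d^2/\eta_d-\epsilon_g\dot x\,\phi/(\epsilon_a\eta_d).
\]
So $|\zeta|\le C(1+\varrho/\epsilon_a)$ for large $t$. One sufficiently large $K$ therefore gives $\xi\le-1$ on a fraction $c$ of every late period, for all tunings of the subsequence. At those times $y\ge-1+\min\{\underline\alpha,1\}$, and $y\ge-1$ always.

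Since $\dot x=k_x(y-x)$ and $x$ is bounded, the time averages of $x$ and $y$ have the same asymptotic behavior. Hence
$\limsup_{t\to\infty}(x(t)+1)\ge c\min\{\underline\alpha,1\}$, which contradicts admissibility.

\noindent\textbf{Step 3)} \emph{Show that $1/\alpha_x+\epsilon_g\to0$.}
Suppose not. Along a subsequence, $(\alpha_x,\epsilon_g)\to(\alpha^\circ,\epsilon)\ne(\infty,0)$. We use problem \eqref{eq:lp}.

If $\epsilon=0$, then $\alpha^\circ<\infty$ and $\delta\to0$. By Lemmas \ref{lem:filter} and \ref{lem:limit}(a), solutions started on the orbit \eqref{eq:orbit} for step $\alpha^\circ$ converge to that periodic solution, locally uniformly. It then satisfies \eqref{eq:global} with $\nu=0$, which is impossible.

Let $\epsilon>0$. Steps 1 and 2 give $\delta-\epsilon_g\to0$. Fix an initial state with $|x(0)|<1$. By \eqref{eq:ripple}, the functions $x,\lambda,\mu,\xi-\rho$ are uniformly Lipschitz on bounded intervals, and $\rho,b\to0$ there. As in Lemma \ref{lem:limit}(a), a subsequence converges to a solution of
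\[
\dot x=k_x(y-x),\quad\dot\lambda=k_\lambda\max\{\alpha_\lambda\mu,-\lambda\},\quad
\epsilon\dot\xi=\lambda-1-\xi,\quad\epsilon\dot\mu=x-\mu .
\]
Here $y=\Proj_{[-1,1]}(x-\alpha^\circ\xi)$ if $\alpha^\circ<\infty$, while $|y|\le1$ and $y\xi=-|\xi|$ if $\alpha^\circ=\infty$. The limit satisfies \eqref{eq:global} with $\nu=0$, and $\xi,\mu$ are stable filters of $\lambda-1$ and $x$. So from every state near the equilibrium $(x,\lambda,\xi,\mu)=(0,1,0,0)$ there is a solution that stays near the equilibrium and converges to it.

Near the equilibrium, $(\xi,\xi',\xi'',\xi''')$ are linear coordinates centered there, and
\[
\epsilon^2\xi''''+2\epsilon\xi'''+\xi''=k_\lambda\alpha_\lambda\dot x .
\]
If $\alpha^\circ<\infty$, then locally $\dot x=-k_x\alpha^\circ\xi$. The characteristic polynomial
$\epsilon^2s^4+2\epsilon s^3+s^2+k_x\alpha^\circ k_\lambda\alpha_\lambda$
has no linear term, so it is not Hurwitz. This is a contradiction.

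If $\alpha^\circ=\infty$, then $\xi\dot x\le-k_x|\xi|/2$ for $|x|\le1/2$. The function
$\Psi:=\epsilon^2\xi'\xi''+\epsilon(\xi')^2-\xi(\epsilon^2\xi'''+2\epsilon\xi'')$ satisfies
\[
\dot\Psi=\epsilon^2(\xi'')^2+\xi\xi''-k_\lambda\alpha_\lambda\,\xi\dot x
\ge\frac{k_xk_\lambda\alpha_\lambda}2|\xi|-\frac{\xi^2}{4\epsilon^2}\ge0
\]
near the equilibrium, where $\Psi$ vanishes. There are states with $\Psi>0$ arbitrarily close to the equilibrium. No solution from such a state can both stay near the equilibrium and converge to it. This contradiction proves (iii). \qed

\end{document}
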